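# Matrix Games, Cumulants, and Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistical mechanics of random matrix games assumes that a large game depends on the payoff distribution only through two cumulants. For $N\times M$ games with payoffs $\pm1$ and $M/N\to\alpha\in(0,\infty)$ we show that the number of joint cumulants needed to fix the value to a given accuracy is of order $\ln N$. For $k$ up to a small multiple of $\ln N$ we construct ensembles that agree exactly with independent fair payoffs through order $k$. Yet in these ensembles every game has a value above the Berg–Engel value, and the maximizing player's unique optimal strategy uses only about $\sqrt{3kN}$ pure strategies. Conversely, agreement through order $B\ln N$, with $B$ depending on $\alpha$ and on the accuracy, forces the Berg–Engel value with high probability.

---

A random payoff matrix stands in for a strategic situation too complicated to be described in detail. Such a model is useful to the extent that its predictions do not depend on the distribution chosen. Berg and Engel [1] used the replica method to compute the value of a large Gaussian zero-sum game and the fraction of pure strategies that are played. They argued that only two cumulants of the payoff distribution matter, reported the same numerical results for payoffs $\pm1$, and invoked this principle again for payoffs that are not independent.

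For independent payoffs much is now rigorous. Following Cover [2] and Jonasson [3], Cosson and Massoulié [4] established the order of magnitude of the Gaussian value. Zhou [5] obtained universal limit laws for the value and the support in square games with independent, identically distributed, symmetric payoffs of finite variance. Limited independence has been studied for random graphs and Boolean functions [6], but we know of no such result for the value of a game.

In this letter we determine how far the cumulant principle extends to dependent payoffs. Players $X$ and $Y$ choose probability vectors $x$ and $y$ on the rows and columns of $c\in\{\pm1\}^{N\times M}$, where $M/N\to\alpha\in(0,\infty)$. In the normalization of [1] the value is
$$\nu(c)=\sqrt N\,\max_x\min_y\sum_{ij}x_ic_{ij}y_j. \tag{1}$$
An ensemble is *$k$-wise independent* if any $k$ entries are independent fair signs. Equivalently, its joint cumulants through order $k$ are those of the fully independent ensemble. Every polynomial of degree at most $k$ then has the same mean in the two ensembles.

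Let $Dz$ be the standard Gaussian measure, $\psi_m(u)=\int_u^\infty(z-u)^m\,Dz$, and $H=\psi_0$. The saddle-point equations of [1] can be written [7] as
$$H(u)=\alpha H(u'),\qquad \psi_2(u)\psi_2(u')=H(u)H(u'). \tag{2}$$
They predict that $X$ plays a fraction $H(u)>0$ of his strategies and that the value is
$$\nu_c(\alpha)=\frac{u\sqrt{\psi_2(u')}}{\sqrt\alpha\,\psi_1(u')}=-\frac{u'\sqrt{\psi_2(u)}}{\psi_1(u)}. \tag{3}$$
The ratio $\psi_2(u)/H(u)$ is the second moment of the density proportional to $e^{-uz-z^2/2}$ on $z>0$, so it decreases strictly from $\infty$ to $0$. The second equation in (2) therefore makes $u'$ a decreasing bijective function of $u$. The first then has a unique solution, continuous in $\alpha$. The two expressions in (3) agree by (2) and the identity $u\psi_1=H-\psi_2$. In particular $\nu_c(1/\alpha)=-\sqrt\alpha\,\nu_c(\alpha)$.

It is easy to see that three cumulants are not enough. Index rows and columns by $\mathbb F_2^n$ and put $c_{ij}=\tau(-1)^{(i+a)\cdot(j+b)}$ with $a,b$ and $\tau=\pm1$ uniform. A random affine function is 3-wise independent, so this ensemble is too. But row $a$ and column $b$ are constant, and $\nu=\tau\sqrt N$. Our first result shows that the principle fails at every fixed order, and up to order $\ln N$.

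**Theorem 1.** *There is $t_0=t_0(\alpha)\ge3$ such that the following holds for all large $N$. If $k\ge1$ and*
$$t_0\le t\le N^{1/(18k)}/t_0,$$
*there is a $k$-wise independent ensemble in which every matrix has $t\le\nu\le3t$ and gives $X$ a unique optimal strategy, uniform on $\lceil\sqrt{3kN}\rceil$ rows.*

**Theorem 2.** *For every $\varepsilon>0$ there is $B=B(\alpha,\varepsilon)$ such that, for all large $N$, every $k$-wise independent ensemble with $k\ge B\ln N$ satisfies*
$$\Pr\big(|\nu-\nu_c(\alpha)|>\varepsilon\big)\le N^{-1/2}.$$

With the constant $t=\max(t_0,\nu_c+2\varepsilon)$, Theorem 1 applies to all $k\le\ln N/(18\ln(tt_0))$. Hence, for fixed $\alpha$ and $\varepsilon$, the least order of independence that guarantees (3) to accuracy $\varepsilon$ with high probability is $\Theta(\ln N)$.

In the proofs $N$ is large. Unless another law is indicated, $\mathbb E$ and $\|\cdot\|_p$ refer to fully independent signs. For a set $G$ of matrix positions write $c_G=\prod_{(i,j)\in G}c_{ij}$. We use the hypercontractive inequality [8]: for $P=\sum_G\hat P(G)c_G$ and $p\ge2$,
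$$\|P\|_p^2\le\sum_G(p-1)^{|G|}\hat P(G)^2\le(p-1)^{\deg P}\|P\|_2^2. \tag{4}$$

We begin with the proof of Theorem 1. We shall plant rows that add up to a positive constant vector, in the spirit of the planted kernel vectors of [9]. This disturbs the low-order moments, so before planting we bias the matrix in the opposite direction. The difficulty is that the biased law must be nonnegative, and we ensure this by constructing the square root of its density. Other exactly $k$-wise independent planted models, obtained algebraically, appear in [10].

Put
$$d=3k,\qquad s=\lceil\sqrt{dN}\rceil,\qquad \sigma=s/\sqrt N,\qquad h=s/N,\qquad K=3t.$$
Then $d=O(\ln N)$ and $d\le\sigma^2\le2d$. Let $a$ be the least integer with $a\ge t\sigma$ and $a\equiv s\pmod 2$. We have $a\le K\sigma$ and $a^2\le s$.

To *plant* in a matrix, choose a uniform set $S$ of $s$ rows. Independently in every column, overwrite the entries in $S$ by a uniform sign vector with sum $a$. The strategy $x^\circ=\mathbf 1_S/s$ then earns $a/s$ against every column, and $\sqrt N\,a/s\in[t,3t]$.

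Regard a set $G$ of positions as a bipartite graph on rows and columns, without isolated vertices. Let it have $e(G)$ edges, $v(G)$ vertices and $n(G)$ components. All coefficients will be measured against
$$b(G)=(K/\sigma)^{e(G)}h^{v(G)}.$$
We need one counting estimate. For vertex weights $\omega\ge0$ of total mass at most $(5+2\alpha)d$,
$$\sum_{e(G)\le d}(K/\sigma)^{2e(G)}\prod_{v\in G}\omega(v)\le\Xi:=K^{2d}e^{(6+2\alpha)d}. \tag{5}$$
Indeed, each $G$ in the sum has at most $d$ rows and $d$ columns. On a given vertex set the sum over edge sets is thus at most $K^{2d}(1+1/d)^{d^2}\le K^{2d}e^d$. The sum over vertex sets is at most $\prod_v(1+\omega(v))$. If $G$ is required to meet a vertex set $W$, the same argument gives the bound $\Xi\sum_{v\in W}\omega(v)$.

The weights $\omega\equiv h^2$ are admissible, so $\sum_{e(G)\le d}b(G)^2\le\Xi$. They remain admissible if up to $2d$ of them are raised to $h$. Since $t^{2d}\le N^{1/3}t_0^{-2d}$, a large $t_0$ ensures
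$$\Xi\le10^{-4d}N^{1/3}. \tag{6}$$

Let $\kappa_r$ be the mean product of $r$ distinct coordinates of a uniform sign vector of length $s$ and sum $a$. Multiplying this product by the sum of all coordinates gives
$$a\kappa_r=r\kappa_{r-1}+(s-r)\kappa_{r+1}.$$
We claim that $|\kappa_r|\le h(K/\sigma)^r$ for $1\le r\le d$. For $r=1$ we have $\kappa_1=a/s\le hK/\sigma$. For $r=2$ we have $-1/(s-1)\le\kappa_2\le0$, while $h(K/\sigma)^2=K^2/s$. The recursion propagates the claim because $(a\sigma/K+r\sigma^2/K^2)/(s-r)\le1$. Hence, for graphs of column degree at most $d$,
$$\pi(G):=h^{\#\text{rows of }G}\prod_{\text{columns }j\text{ of }G}\kappa_{\deg j}\qquad\text{satisfies}\qquad|\pi(G)|\le b(G). \tag{7}$$
The function $\pi$ is multiplicative over components. It is the signal that must be cancelled.

Put $w(G)=(-\tfrac12)^{n(G)}\pi(G)$ if every component of $G$ has at most $d$ edges, and $w(G)=0$ otherwise. The number of components is not restricted. Let
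$$g=\sum_Gw(G)\,c_G,$$
and let $\rho$ be the law with density $g^2/\mathbb Eg^2$ relative to independent signs. We show that for $e(G)\le d$,
$$\big|\mathbb E_\rho c_G-(-1)^{n(G)}\pi(G)\big|\le\delta\,b(G),\qquad \delta:=6d\,2^dh\,\Xi. \tag{8}$$

The mean $\mathbb E[g^2c_G]$ is the sum of $w(G_1)w(G_2)$ over pairs with symmetric difference $G$. Write $G'=G_1\setminus G_2$ and $G''=G_2\setminus G_1$. Let $J$ be the union of those components of $G_1\cap G_2$ that share a vertex with $G$. The other components are vertex-disjoint from $G\cup J$ and factor out, so
$$\mathbb E_\rho c_G=\sum_{G'\sqcup G''=G}\ \sum_J w(G'\cup J)\,w(G''\cup J)\,q(G\cup J). \tag{9}$$
Here $q(F)\in[0,1]$ is the probability that a random graph, drawn with weights proportional to $w^2$, has no vertex in common with $F$. There are three kinds of terms.

(i) Suppose $J=\emptyset$ and $G',G''$ have no common vertex. There are $2^{n(G)}$ such terms, and they add up to $(-1)^{n(G)}\pi(G)q(G)$. By multiplicativity, a given connected graph $F$ is a component of the random graph with probability at most $w(F)^2$. The restricted form of (5) therefore gives $1-q(G)\le2dh^2\Xi$.

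(ii) Suppose $J=\emptyset$ and $G',G''$ share a vertex. The term is at most $b(G')b(G'')\le h\,b(G)$ in absolute value.

(iii) Suppose $J\ne\emptyset$. Every vertex and edge of $J$ occurs in both factors, so
$$|w(G'\cup J)\,w(G''\cup J)|\le b(G)\,(K/\sigma)^{2e(J)}\prod_{v\in J}\omega(v),$$
where $\omega=h$ on the vertices of $G$ and $\omega=h^2$ elsewhere. In a nonzero term every component of $J$ has at most $d$ edges and meets $G$. By (5) the total weight of such connected graphs is at most $2dh\Xi$, which is at most $1$ by (6). The sum over $J\ne\emptyset$ is thus at most $(e^{2dh\Xi}-1)\,b(G)\le4dh\Xi\,b(G)$.

There are at most $2^d$ choices of $G'$, and (8) follows.

Now draw a matrix from $\rho$ and plant in it. Call the resulting law $\mu$, and let $1\le e(G)\le d$. For a subset $R$ of the rows of $G$, let $G_R$ consist of the edges of $G$ at $R$. The set $S$ contains $R$ with probability between $h^{|R|}(1-d^2/s)$ and $h^{|R|}$. Given this, it avoids the other rows of $G$ with probability at least $1-dh$. Since $d/s\le h$,
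$$\mathbb E_\mu c_G=\sum_Rp_R\,\pi(G_R)\,\mathbb E_\rho c_{G\setminus G_R},\qquad 1-2dh\le p_R\le1.$$
Replacing $p_R$ by $1$ and inserting (8) costs at most $(2dh+\delta)b(G)$ per term. If $G_R$ is not a union of components of $G$, it shares a vertex with $G\setminus G_R$, and the resulting term is at most $h\,b(G)$ in absolute value. The remaining terms add up to $\pi(G)(1-1)^{n(G)}=0$. Thus $|\mathbb E_\mu c_G|\le2^{d+1}\delta\,b(G)$. Using (5), (6) and $h\le\sqrt{2d/N}$, we get
$$\Big(\sum_{1\le e(G)\le d}(\mathbb E_\mu c_G)^2\Big)^{1/2}\le12d\,4^dh\,\Xi^{3/2}\le10^{-3d}. \tag{10}$$

We next check that the planted strategy is the optimal one. Call the outcome of planting *good* if $x^\circ$ is the only strategy that guarantees $a/s$. A good matrix has both properties stated in Theorem 1.

Suppose first that we plant in a fully independent matrix, and fix $S$. The columns $\xi^1,\dots,\xi^M$ are then independent copies of a vector $\xi$. Let $\mathcal V=\{v:\sum_{i\in S}v_i=0\}$. For a unit vector $v\in\mathcal V$, the variable $v\cdot\xi$ has mean zero, and its variance is at least one because $\kappa_2\le0$.

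The coordinates of $\xi$ are negatively associated [11]. The moment generating function of a combination with coefficients of one sign is therefore at most its value for independent coordinates. Hoeffding's lemma, with Cauchy–Schwarz applied to the positive and negative parts of $v$, bounds the mean of $e^{\theta v\cdot\xi}$ by $e^{\theta^2}$. This has two consequences.

First, a net argument gives $C_1=C_1(\alpha)$ such that, outside probability $e^{-N}$,
$$\frac1M\sum_jv\cdot\xi^j\le C_1|v|_2\qquad\text{for all }v\in\mathcal V. \tag{11}$$
Second, put $\phi(r)=\min\{(-r)_+,1\}$. The variance and fourth-moment bounds keep the mean of $(-v\cdot\xi)_+$, which is half that of $|v\cdot\xi|$, away from zero. By the Paley–Zygmund inequality, the mean of $\phi(v\cdot\xi)$ is at least an absolute constant $c_0>0$ for every unit $v\in\mathcal V$.

Assume (11), and suppose that $x\ne x^\circ$ guarantees $a/s$ and has mass $m$ outside $S$. Then $v=x-(1-m)x^\circ$ is a nonzero element of $\mathcal V$, and $v\cdot\xi^j\ge mt/\sqrt N\ge0$ for all $j$. By (11), $m\le C_1\sqrt N|v|_2/t$. Also $|v|_1\le\sqrt s\,|v|_2+m$. After normalization, $v$ therefore belongs to
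$$\mathcal T=\{v\in\mathcal V:\ |v|_2=1,\ |v|_1\le\beta\sqrt N\},\qquad\beta=2C_1/t_0,$$
and satisfies $\sum_j\phi(v\cdot\xi^j)=0$.

Let $\Delta$ be the supremum over $\mathcal T$ of the mean of $\phi(v\cdot\xi)$ minus its empirical average. We have just shown that a bad outcome satisfying (11) has $\Delta\ge c_0$. By symmetrization and contraction [12], the mean of $\Delta$ is at most $2M^{-1/2}$ times the mean of $\sup_{\mathcal T}v\cdot\zeta$. Here $\zeta=M^{-1/2}\sum_j\tau_j\xi^j$ with independent fair signs $\tau_j$.

Each $\zeta_i$ has fourth moment at most $3$. Use the $\ell_1$ bound on coordinates with $|\zeta_i|\le\beta^{-1/2}$ and the $\ell_2$ bound on the others. This bounds the mean of the supremum by $3\sqrt{\beta N}$. For large $t_0$ the mean of $\Delta$ is thus below $c_0/2$. Changing one column changes $\Delta$ by at most $1/M$, so bounded differences [12] give $\Pr(\Delta\ge c_0)\le e^{-c_0^2M/2}$. Planting in an independent matrix is therefore good outside probability $e^{-\Omega(N)}$.

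The bias does not change this. We have $\mathbb Eg^2\ge1$, and (4)–(6) give
$$\|g\|_4^2\le\sum_G3^{e(G)}w(G)^2\le\exp(3^d\Xi)\le\exp(N^{1/3}).$$
By Cauchy–Schwarz, a bad outcome has probability $e^{-\Omega(N)}$ under $\mu$ as well. Let $\mu'$ be $\mu$ conditioned on a good outcome. The sum in (10) has only $e^{O(\ln^2N)}$ terms, so (10) holds for $\mu'$ with the bound $10^{-d}$. Consequently
$$|\mathbb E_{\mu'}P-\mathbb EP|\le1000^{-k}\|P\|_2\qquad\text{whenever }\deg P\le3k. \tag{12}$$

It remains to make the independence exact. We use duality and hypercontractivity, as O'Donnell and Zhao do for a related purpose [13]. Suppose that no $k$-wise independent law lives on the support of $\mu'$. Then the origin lies outside the convex hull of the vectors $(c_G)_{1\le e(G)\le k}$, with $c$ in that support. A separating hyperplane is a polynomial $P$ of degree at most $k$ that is positive on the support and has $\mathbb EP=0$ and $\|P\|_2=1$.

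By (4), $\|P^2\|_2\le3^k$ and $\|P^3\|_2\le12^k$. Now (12) and Cauchy–Schwarz give
$$\tfrac14\le(\mathbb E_{\mu'}P^2)^2\le\mathbb E_{\mu'}P\cdot\mathbb E_{\mu'}P^3\le1000^{-k}\cdot2\cdot12^k,$$
which is false. This proves Theorem 1. ∎

The sizes in Theorem 1 are close to the extremes that limited independence allows. Fix $k$ divisible by $4$ and put $\vartheta=N^{-1/2+5/k}$. Apply Markov's inequality to moments of order $k/2$. In any $k$-wise independent ensemble, with probability tending to one, all row means, column means and normalized inner products of distinct rows lie in $[-\vartheta,\vartheta]$. Uniform play then gives $|\nu|\le N^{5/k}$.

Moreover, the payoffs $\lambda_j=\sum_ix_ic_{ij}\in[-1,1]$ of an optimal $x$ are at least $-\vartheta$ and have mean at most $\vartheta$. Hence
$$|x|_2^2-\vartheta\le\frac1M\sum_j\lambda_j^2\le\frac1M\sum_j|\lambda_j|\le3\vartheta,$$
so $x$ uses at least $\frac14N^{1/2-5/k}$ rows. Thus the exponent of the largest possible value is of order $1/k$, and the exponent $1/2$ for the support is optimal as $k\to\infty$.

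We now turn to the proof of Theorem 2. We construct weights for $Y$ that are nonnegative polynomials in $c$, and certify their success by moments of degree $O(\ln N)$. Most columns carry an approximate solution of bounded degree, obtained from an iteration of Bolthausen's type [14]. Its errors are then repaired in stages with fresh blocks of columns, an idea used by Kim and Roche for the perceptron [15]. Our stages square the error while only doubling the degree, and this produces the sharp order.

Fix $0<\eta<\min(1,\alpha)/10$ and put $\eta_\ell=2^{-\ell}\eta$. Let $T$ be the least integer with $4^T\ge\ln N$. Let $A$ consist of the first $M-\lceil5\eta N\rceil$ columns of $c/\sqrt N$, so that its aspect ratio tends to $\alpha_0=\alpha-5\eta$. From the other columns take, for $\ell=1,\dots,T$, disjoint blocks $c_\ell^+,c_\ell^-$ of $n_\ell=\lceil2\eta_\ell N\rceil$ columns each. Set
$$U_\ell=\frac{c^+_\ell+c^-_\ell}{2\sqrt N},\qquad V_\ell=\frac{c^+_\ell-c^-_\ell}{2\sqrt N},\qquad\gamma_\ell=\frac{n_\ell}{2N}\ge\eta_\ell.$$
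Note that $\sum_\ell n_\ell\le N$. Products, functions and inequalities of vectors are taken coordinatewise. We write $\langle v\rangle=N^{-1}\sum_iv_i$ whatever the length of $v$.

All averages that we need are sharply concentrated. A *tree vector* is obtained from all-ones vectors by coordinatewise products and by multiplication with $A,U_\ell,V_\ell$ or their transposes. If $e$ matrix factors occur, $N\langle v\rangle$ is a sum over the labelings of a tree with $e$ edges. The labels are rows, columns of $A$, and column pairs, and each term is a product of $e$ entries. Entries are centered, bounded by $N^{-1/2}$, and independent at different positions.

Two labelings contribute to the variance only if they share a position and together use each of their positions at least twice. Their union is then connected with at most $e$ edges, so it has at most $e+1$ labels. Therefore
$$\operatorname{Var}\langle v\rangle\le2N^{-e-2}(N+M)^{e+1}(e+1)^{2e+2}.$$
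The same count for one labeling gives $\mathbb E\langle v\rangle=O(1)$ for fixed $e$. Call a vector *tame* if it is a linear combination of tree vectors with $O(\sqrt{\ln N})$ edges whose absolute coefficients sum to $N^{o(1)}$. By (4), tame vectors satisfy
$$\big\|\langle v\rangle-\mathbb E\langle v\rangle\big\|_p\le N^{-1/2+o(1)}\qquad(2\le p\le\ln N). \tag{13}$$

The approximate solution rests on the following case of the state evolution theorem of Bayati, Lelarge and Montanari [16]. Let $\zeta,\zeta'$ be standard Gaussians with correlation $\varrho$. For functions $F,G$ put
$$\Phi_F(\varrho)=\mathbb EF(\zeta)F(\zeta'),\qquad\Phi_G(\varrho)=\alpha_0\,\mathbb EG(\zeta)G(\zeta').$$
Suppose that $F,G$ are polynomials with $\Phi_F(1)=\Phi_G(1)=1$. Starting from $x^0=\mathbf 1$ and $y^{-1}=0$, iterate
$$\begin{aligned}W^m&=A^{\mathsf T}x^m-\mathbb E[\zeta F(\zeta)]\,y^{m-1},&y^m&=G(W^m),\\ Z^m&=Ay^m-\alpha_0\mathbb E[\zeta G(\zeta)]\,x^m,&x^{m+1}&=F(Z^m).\end{aligned}$$
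For fixed $m\ge1$, empirical averages of polynomials in $W^m_j$, or in $(Z^m_i,Z^{m-1}_i)$, converge in probability to the corresponding means for standard Gaussians. The correlation $\varrho_m$ of the pair is given by
$$\varrho_1=\Phi_G(\mathbb EF(\zeta)),\qquad\varrho_{m+1}=\Phi_G(\Phi_F(\varrho_m)). \tag{14}$$
By (13), these averages also converge in expectation.

Let $u,u'$ solve (2) at $\alpha_0$. The functions we wish to imitate are
$$F_*(z)=\frac{(z-u)_+}{\sqrt{\psi_2(u)}},\qquad G_*(z)=\frac{(-z-u')_+}{\sqrt{\alpha_0\psi_2(u')}}.$$
Their Hermite expansions show that $\Phi_{G_*}\circ\Phi_{F_*}$ is increasing and strictly convex on $[0,1]$, and that it fixes $1$. Its slope there is $H(u)H(u')/(\psi_2(u)\psi_2(u'))=1$. It thus lies strictly above the diagonal on $[0,1)$, and for these functions the sequence (14) tends to $1$.

Equation (2) also gives $\alpha_0\mathbb E[\zeta G_*(\zeta)]=-\sqrt{\psi_2(u)}$, so
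$$\zeta+\alpha_0\mathbb E[\zeta G_*(\zeta)]\,F_*(\zeta')-u+(u-\zeta')_+=\zeta-\zeta'. \tag{15}$$
Finally, $w_0:=\alpha_0\mathbb EG_*(\zeta)>0$ satisfies $u/w_0=\nu_c(\alpha_0)$.

Choose $m$ large. Then approximate $F_*$, $G_*$ and $(u-z)_+$ in $L^8(Dz)$ by polynomials $F$, $G$ and $R$, rescaled so that $\Phi_F(1)=\Phi_G(1)=1$. We may take $G$ and $R$ to be squares, by approximating the square roots in $L^{16}(Dz)$. For fixed $m$, the correlation $\varrho_m$ is continuous in $F,G\in L^2(Dz)$. Put
$$\bar y=y^m,\qquad z^0=A\bar y-u+R(Z^{m-1}).$$
By (15), for any $\lambda>0$ these choices yield tame vectors, of degree independent of $N$, such that
$$\bar y\ge0,\qquad A\bar y\le u+z^0,\qquad\mathbb E\langle(z^0)^8\rangle\le\lambda^8,\qquad|\mathbb E\langle\bar y\rangle-w_0|\le\lambda. \tag{16}$$
The first two relations hold for every matrix. We fix $\lambda$ small in terms of $\eta$.

We now repair the error $z^0$. Put $z^1=z^0+\lambda\sum_\ell U_\ell\mathbf 1$ and $Q^0=0$. For $\ell=1,\dots,T$ define
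$$f^\ell=\frac{(z^\ell)^2}{\eta_\ell},\qquad r^\ell=-\frac{V_\ell^{\mathsf T}f^\ell}{\gamma_\ell},\qquad L^\ell=V_\ell r^\ell+f^\ell,\qquad Q^\ell=\frac{U_\ell(r^\ell)^2}{4\lambda},\qquad z^{\ell+1}=L^\ell+Q^{\ell-1}.$$
Let $y$ equal $\bar y$ on the columns of $A$, equal $(2\lambda\pm r^\ell)^2/(8\lambda)$ on $c_\ell^\pm$, and vanish elsewhere. Then $y\ge0$ for every matrix. Stage $\ell$ contributes $\lambda U_\ell\mathbf 1+Q^\ell+L^\ell-f^\ell$ to $cy/\sqrt N$. Since $z^\ell-f^\ell\le\eta_\ell$,
$$\frac{cy}{\sqrt N}\le u+\sum_{\ell=1}^T(z^\ell-f^\ell)+z^{T+1}+Q^T\le u+\eta+z^{T+1}+Q^T. \tag{17}$$

The term $Q^\ell$ is held back by one stage in order to control the degree. If the trees in $z^\ell$ have at most $e_\ell$ edges, those in $L^\ell$ have at most $2e_\ell+2$ and those in $Q^\ell$ at most $4e_\ell+3$. By induction $e_\ell+2\le D2^\ell$, with $D$ independent of $N$.

The coefficient sums $\Gamma_\ell$ of $z^\ell$ obey $\Gamma_1=O(T)$ and $\Gamma_{\ell+1}\le C^T(\Gamma_\ell^2+\Gamma_{\ell-1}^4)$ for a constant $C$, where $\Gamma_0=0$. They are thus at most $\exp(O(T2^T))=N^{o(1)}$. All the vectors above, and their fixed powers, are therefore tame.

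To estimate one stage, drop the index $\ell$ and condition on $A$, on all the $U$'s and on the earlier $V$'s. This fixes $f$ and the moduli $|V_{ij}|\le N^{-1/2}$. The signs of the nonzero $V_{ij}$ remain independent and fair. We have
$$-\gamma L_i=\sum_j\sum_{i'\ne i}V_{ij}V_{i'j}f_{i'}+\Big(\sum_jV_{ij}^2-\gamma\Big)f_i.$$
The first term has degree two in these signs and conditional second moment at most $\langle f^2\rangle$. In the second, $|f_i|\le\sqrt N\langle f^2\rangle^{1/2}$, and $\sqrt N(\sum_jV_{ij}^2-\gamma)$ is a quadratic polynomial in $c$ of $L^2$ norm at most one. By (4) and Hölder's inequality,
$$\|L_i\|_p\le3p\,\gamma^{-1}\,\big\|\langle f^4\rangle^{1/4}\big\|_{2p}. \tag{18}$$
Similarly,
$$4\lambda\gamma^2Q_i=\sum_jU_{ij}\sum_{i'\ne i''}V_{i'j}V_{i''j}f_{i'}f_{i''}+\frac1N\sum_{i'}f_{i'}^2J_{ii'},\qquad J_{ii'}=N\sum_jU_{ij}V_{i'j}^2.$$
The first term has degree two in the signs and conditional second moment at most $2\langle f^4\rangle$. Each $J_{ii'}$ is a cubic polynomial and a sum of independent centered terms, with $\|J_{ii'}\|_2\le1$. The second term is at most $\langle f^4\rangle^{1/2}(N^{-1}\sum_{i'}J_{ii'}^2)^{1/2}$ in absolute value. Since $\sqrt2\,p+(2p)^{3/2}\le4p^2$ for $p\ge2$,
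$$\|Q_i\|_p\le p^2(\lambda\gamma^2)^{-1}\,\big\|\langle f^4\rangle^{1/2}\big\|_{2p}. \tag{19}$$

We claim that for $1\le\ell\le T+1$,
$$\mathbb E\langle(z^\ell)^8\rangle\le s_\ell^8,\qquad s_\ell:=\sqrt\lambda\,\eta_\ell^2\,e^{-2^\ell}. \tag{20}$$
For $\ell=1$, (16) and (4) bound the left side by $(4\lambda)^8$, which suffices when $\lambda$ is small. Suppose that (20) holds up to $\ell\le T$. Since $s_\ell=N^{-o(1)}$, (13) gives $\|\langle(z^\ell)^8\rangle\|_p\le2s_\ell^8$ for $p\le\ln N$. Then (18) and (19) yield, for $2\le p\le\ln N$,
$$\|L_i^\ell\|_p\le\frac{6p\,s_\ell^2}{\eta_\ell^2}\le32p^2\sqrt\lambda\,s_{\ell+1},\qquad\|Q_i^\ell\|_p\le\frac{2p^2s_\ell^4}{\lambda\eta_\ell^4}\le32p^2\sqrt\lambda\,s_{\ell+2}. \tag{21}$$
With $p=8$ and $\lambda\le2^{-24}$, the bounds on $L^\ell$ and $Q^{\ell-1}$ give (20) at $\ell+1$.

Now take $p=2^{T+1}$ in (21). For large $N$,
$$\|z_i^{T+1}+Q_i^T\|_p\le\eta p^2e^{-p}\le\eta e^{-p/2},$$
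and therefore
$$\mathbb E\Big(\frac{z_i^{T+1}+Q_i^T}{\eta}\Big)^p\le e^{-p^2/2}\le N^{-2}. \tag{22}$$
The total weight is also under control. We have $\mathbb E(r_j^\ell)^2\le s_\ell^4/\eta_\ell^4\le\lambda^2$, so each pair of columns has mean weight at most $2\lambda$. By (16) and (13),
$$|\mathbb E\langle y\rangle-w_0|\le3\lambda,\qquad\operatorname{Var}\langle y\rangle\le N^{-1+o(1)}. \tag{23}$$

The polynomials in (22) and (23) have degree at most $2^{T+1}\cdot D2^{T+2}\le32D\ln N$. Both estimates thus hold in every ensemble with that order of independence. Apply Markov's inequality to (22), where $p$ is even, sum over the rows, and apply Chebyshev's inequality to (23). By (17), outside probability $N^{-1+o(1)}$ the normalized strategy $y$ shows that
$$\nu\le\frac{u+2\eta}{\langle y\rangle},\qquad|\langle y\rangle-w_0|\le4\lambda.$$
Recall that $u/w_0=\nu_c(\alpha-5\eta)$, and that $u$ and $w_0>0$ are continuous in $\alpha_0$. Taking first $\eta$ and then $\lambda$ small gives $\nu\le\nu_c(\alpha)+\varepsilon$.

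The lower bound follows by applying this to $-c^{\mathsf T}$, because $\nu(-c^{\mathsf T})=-\sqrt{M/N}\,\nu(c)$ and $\nu_c(1/\alpha)=-\sqrt\alpha\,\nu_c(\alpha)$. This proves Theorem 2. ∎

To summarize, no fixed number of joint cumulants determines either the value of a large $\pm1$ matrix game or the fraction of strategies played. Nor does any fixed number ensure self-averaging, since the ensembles of Theorem 1 for $t$ and $4t$ may be mixed. For the value, at fixed accuracy and aspect ratio, order $\ln N$ is both necessary and sufficient. Two questions remain open. We have not determined how $B$ must depend on $\varepsilon$. Theorem 2 also says nothing about the optimal strategies, and we do not know whether any polylogarithmic order of independence forces the predicted fraction $H(u)$.

---

[1] J. Berg and A. Engel, *Matrix games, mixed strategies, and statistical mechanics*, Phys. Rev. Lett. **81**, 4999 (1998); cond-mat/9809265.

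[2] T. M. Cover, *The probability that a random game is unfair*, Ann. Math. Statist. **37**, 1796 (1966).

[3] J. Jonasson, *On the optimal strategy in a random game*, Electron. Commun. Probab. **9**, 132 (2004).

[4] R. Cosson and L. Massoulié, *The value of random zero-sum games*, arXiv:2601.07759. They also treat Haar orthogonal matrices.

[5] H. Zhou, *Equilibrium fluctuations and exact ties in random matrix games*, arXiv:2611.38719.

[6] N. Alon and A. Nussboim, *$k$-wise independent random graphs*, arXiv:0804.1268; I. Benjamini, O. Gurel-Gurevich and R. Peled, *On $K$-wise independent distributions and Boolean functions*, arXiv:1201.3261.

[7] In the notation of [1], $u=-E/\sqrt{\hat q_0}$ and $u'=-\nu_c/\sqrt{q_0}$. In the last of their saddle-point equations we read $\sqrt{\hat q_0}$ for $\sqrt{q_0}$. Our proofs take (2) and (3) as definitions and do not use the replica calculation.

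[8] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Ch. 9.

[9] A. S. Bandeira, D. Kunisky and A. S. Wein, *Computational hardness of certifying bounds on constrained PCA problems*, ITCS (2020).

[10] R.-D. Buhai, J.-T. Hsieh, A. Jain and P. K. Kothari, *The quasi-polynomial low-degree conjecture is false*, arXiv:2505.17360.

[11] K. Joag-Dev and F. Proschan, Ann. Statist. **11**, 286 (1983). A uniformly permuted list of numbers is negatively associated, and so is a union of independent negatively associated families.

[12] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013), Chs. 6 and 11.

[13] R. O'Donnell and Y. Zhao, *On closeness to $k$-wise uniformity*, arXiv:1806.03569.

[14] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[15] J. H. Kim and J. R. Roche, *Covering cubes by random half cubes, with applications to binary neural networks*, J. Comput. Syst. Sci. **56**, 223 (1998).

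[16] M. Bayati, M. Lelarge and A. Montanari, *Universality in polytope phase transitions and message passing algorithms*, Ann. Appl. Probab. **25**, 753 (2015), Theorem 4 and its rectangular form in Sec. 5. We apply the two-component version to the iteration and a copy delayed by one round. The memory coefficients there are the empirical averages $\langle F'(Z^{m-1})\rangle$ and $\langle G'(W^m)\rangle$, which converge in probability to our constants by Gaussian integration by parts. Replacing them by these constants does not affect the limits: the averages in question are polynomials in the memory coefficients and in averages of tree vectors, and the latter are bounded in probability.
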